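# THE WORST SUPERRESOLUTION RATE OF A GENERIC SMOOTH SYSTEM OF MOMENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\Phi$ be a smooth $\mathbb R^k$-valued function on a compact $m$-dimensional manifold $U$, possibly with corners, and let $c$ be a boundary point of the convex hull of $\Phi(U)$. We study the Prokhorov radius of the set of probability measures whose $\Phi$-moments are within $\epsilon$ of $c$. Doukhan and Gamboa obtained the rate $\epsilon^{1/3}$ under a nondegeneracy assumption at $c$. We prove that for generic $\Phi$ the radius is $O(\epsilon^{1/6})$ at *every* boundary point, whatever $k$ and $m$ are, with a constant depending on $\Phi$ and $c$. When $km\ge4(m+1)$ we construct an open set of systems for which this rate is attained. For the remaining pairs $(k,m)$ we show that the optimal rate is $\epsilon^{1/5}$ if $km\ge 2(m+1)$, and $\epsilon^{1/3}$ otherwise.

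## 1. Introduction.

Suppose that a probability measure on a compact set $U$ is observed through the integral of a function $\Phi:U\to\mathbb R^k$, up to an error of size $\epsilon$. The measures compatible with a moment $c$ form the set

$$\mathcal S(c,\epsilon):=\Big\{\mu\in\mathbb P(U):\Big\|\int_U\Phi\,d\mu-c\Big\|\le\epsilon\Big\}.$$

Let $\mathcal K$ be the convex hull of $\Phi(U)$. In the terminology of Doukhan and Gamboa [4], $c$ is *weakly determined* if $c\in\partial\mathcal K$, and *strongly determined* if $\mathcal S(c,0)$ has a single element $\sigma_c$. In the latter case the accuracy of reconstruction is measured by the Prokhorov radius

$$\pi_\epsilon(c):=\sup_{\mu\in\mathcal S(c,\epsilon)}\pi(\mu,\sigma_c).$$

Here $\pi(\mu,\sigma)$ is the infimum of the $r>0$ such that $\mu(A)\le\sigma(A^r)+r$ for all closed $A$, and $A^r$ is the open $r$-neighborhood of $A$.

Anastassiou [1] found the rate $\epsilon^{1/3}$ for $\Phi(x)=(x,x^2)$. The extension in [4] rests on a *certificate*, that is, a nonnegative combination $g$ of $1,\Phi_1,\dots,\Phi_k$ vanishing on the support of $\sigma_c$. Suppose that $\Phi$ is smooth, that the zeros of $g$ are exactly the atoms of $\sigma_c$, and that they have affinely independent images. If $g$ grows at least like the $\theta$-th power of the distance to its zeros, then $\pi_\epsilon=O(\epsilon^{1/(\theta+1)})$ ([4], Theorem 3.7). If the Hessians of $g$ are nondegenerate and some atom is interior, the exact order is $\epsilon^{1/3}$ ([4], Corollary 4.2). Nondegenerate certificates also underlie later stability results such as [2] and [5], while [7] and [6] use T-systems and their tensor products.

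For polynomial or trigonometric moments in one variable this theory covers the whole of $\partial\mathcal K$. In several variables there is no T-system [9], and one does not choose the measure to be recovered. We therefore ask which rate holds at *all* weakly determined points of a typical smooth system. Set

$$\chi(k,m):=\begin{cases}3&\text{if } km<2(m+1),\\ 5&\text{if } 2(m+1)\le km<4(m+1),\\ 6&\text{if } km\ge4(m+1).\end{cases}\tag{1}$$

Our main result (Corollary 4.2) concerns a compact $m$-dimensional manifold $U$, with corners allowed. For generic smooth $\Phi$, every weakly determined point is strongly determined and satisfies $\pi_\epsilon(c)=O(\epsilon^{1/\chi})$, with a constant depending on $\Phi$ and $c$. On a nonempty open set of systems, this rate is attained at some $c$. We also obtain sharp bounds for the dimension of the sets of slow points.

It is not clear beforehand that the exponent should stay away from zero as $k$ grows, and the growth of certificates cannot show it. In Theorem 4.1 there are open sets of systems with a point whose only certificate vanishes to an order $\theta>k/2$. Theorem 3.7 of [4] then gives an exponent below $2/k$, although the true exponent is at least $1/6$.

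The mechanism is visible on $U=[-1,1]^4$ with $c=0$ and

$$\Phi(u,w_1,w_2,w_3)=\big(u,\ w_1+u^2,\ w_2+u^3,\ w_3+u^4,\ u^6+|w|^2\big).\tag{2}$$

For $\mu\in\mathcal S(0,\epsilon)$ the last moment gives $\int|w_1|\,d\mu\le\sqrt\epsilon$. The second one then gives $\int u^2d\mu\le\epsilon+\sqrt\epsilon$, whence the rate $\epsilon^{1/6}$. Conversely, put masses $r/2,\,1-r,\,r/2$ at $u=-r,0,r$, all with $w=(-r^3,0,-r^5)$. The moment error is $r^6+r^7+r^{10}$.

Two ingredients come from elsewhere. Using a second function after the certificate, at the price of a square root, is analogous to Sturm's error bounds for linear matrix inequalities [12]. Counting conditions on jets is the usual tool in the study of convex hulls of generic manifolds, by Zakalyukin [13] and Sedykh [10], [11]. The affine independence of contact points and the persistence of flat tangencies are classical in that setting, and we do not claim them as new. Those works seek normal forms, which have functional moduli in $\mathbb R^k$ for $k\ge5$ [10]. Our estimates need no classification, and to our knowledge the rates (1) are new.

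Section 2 describes a nonnegative function near a zero. Section 3 introduces an interpolation property, shows that it implies the rate $\epsilon^{1/6}$, and proves that all certificates of a generic system have it. The lower bounds are in Section 4.

## 2. Zeros of nonnegative functions.

### 2.1. *Assumptions and notations*

Throughout, $k,m\ge1$ and $U$ is a compact $m$-dimensional $C^\infty$ submanifold with corners of a Euclidean space, with the Euclidean distance $d$. Cubes, balls and tori are examples. We take $\Phi\in C^\infty(U,\mathbb R^k)$, and $V$ denotes the span of $1,\Phi_1,\dots,\Phi_k$.

A *certificate at $c$* is a function $g=\beta+\langle\alpha,\Phi\rangle\ge0$ with $\alpha\neq0$ and $\beta+\langle\alpha,c\rangle=0$. Its zero set is $Z(g)$. Every $c\in\partial\mathcal K$ has a certificate, by the supporting hyperplane theorem.

A property is called *generic* if both of the following hold:

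- it is true on a residual subset of $C^\infty(U,\mathbb R^k)$;
- for every $\Phi_0$, it is true of $\Phi_0+P$ for Lebesgue almost every polynomial map $P$ of degree at most $6k+5$.

The positive constants $a,C$ may change from line to line. They never depend on $\epsilon$ or on $\mu\in\mathcal S(c,\epsilon)$, and $\epsilon$ is always small. The sign $\asymp$ denotes two-sided bounds with such constants.

### 2.2. *The valley of a zero*

Let $g\ge0$ be smooth on $U$ and let $g(x)=0$. Take coordinates $(z,y)\in\mathbb R^{m-b}\times[0,\infty)^b$ centered at $x$, so that $b=0$ if $x$ is interior. Then $\nabla_zg(x)=0$, the matrix $H:=D_z^2g(x)$ is positive semidefinite, and $\partial_{y_j}g(x)\ge0$ for all $j$. Set

$$N:=\ker H,\qquad q:=\dim N,\qquad J:=\{j:\partial_{y_j}g(x)=0\}.$$

We write a point near $x$ as $\xi=(u,w,\eta,y')$, where $z=u+w$ with $u\in N$ and $w\in N^\perp$, and where $\eta=(y_j)_{j\in J}$ and $y'=(y_j)_{j\notin J}$.

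By the implicit function theorem, the equation $\nabla_wg(u,w,\eta,0)=0$ has a smooth local solution $w=\psi(u,\eta)$. We call

$$\gamma(u,\eta):=(u,\psi(u,\eta),\eta,0)$$

the *valley* of $g$ at $x$, and we put $f:=g\circ\gamma\ge0$.

For a smooth function $h$, let $T_xh$ be the part of the Taylor expansion of $h\circ\gamma$ made of the monomials $1,\ u_i,\ u_iu_{i'},\ \eta_j$. These monomials span a space $\mathcal T_x$ of dimension

$$\nu(x):=1+q+\tbinom{q+1}2+|J|.$$

Differentiating the equation of $\psi$ gives $\partial_u\psi(0)=0$. It also shows that the coefficients of $T_xh$ are given by the following quantities at $x$, for $v\in N$ and $j\in J$:

$$h,\qquad \partial_vh,\qquad \partial_v^2h-\langle H^{-1}\nabla_w\partial_v^2g,\nabla_wh\rangle,\qquad \partial_{y_j}h-\langle H^{-1}\nabla_w\partial_{y_j}g,\nabla_wh\rangle.\tag{3}$$

The inverse is taken on $N^\perp$. In particular $T_xg=0$. The $\nu(x)$ coefficients are independent linear forms in $h$, because $T_xh=h$ for $h\in\mathcal T_x$.

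LEMMA 2.1. *Put $s:=|u|^2+\sum_{j\in J}\eta_j$, and let $h$ be smooth. For $\xi$ near $x$,*

$$g(\xi)\ge f(u,\eta)+a\big(|w-\psi(u,\eta)|^2+|y'|\big),\tag{4}$$

$$|h(\xi)-T_xh(u,\eta)|\le C\big(s^{3/2}+\sqrt{g(\xi)}\big).\tag{5}$$

*Moreover $|\xi|^2\le C(s+\sqrt g)$. If $q=0$, then $|\xi|\le C(s+\sqrt g)$.*

PROOF OF LEMMA 2.1. For $j\notin J$, the derivative $\partial_{y_j}g$ has a positive lower bound near $x$. Replacing $y'$ by $0$ therefore decreases $g$ by at least $a|y'|$. The function $g(u,\cdot,\eta,0)$ is uniformly strongly convex and is minimal at $\psi(u,\eta)$. This gives (4).

Since $f\ge0$, it follows that $|\xi-\gamma(u,\eta)|\le C\sqrt{g(\xi)}$. Taylor's formula gives

$$|h\circ\gamma-T_xh|\le C(|u|^3+|u||\eta|+|\eta|^2)\le Cs^{3/2},$$

and (5) follows. The last two assertions come from $|\xi|\le C(|u|+|\eta|+\sqrt g)$. ∎

### 2.3. *The index of a zero*

The next quantity counts conditions that a degenerate zero imposes on $g$.

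DEFINITION 2.2. The *index* of the zero $x$ is

$$\kappa(x):=|J|+\tbinom{q+1}2+\tbinom{q+2}3+e,$$

where

- $e=1$ if $q=0$, $|J|=1$ and $f''(0)=0$;
- $e=1$ if $q=1$ and $J\ne\emptyset$;
- $e=2$ if $q=1$, $J=\emptyset$ and $f^{(4)}(0)=0$;
- $e=0$ in all other cases.

The *type* of the zero is $(b,J,q,e)$.

LEMMA 2.3.

*a) The 5-jets of nonnegative functions at zeros of a given type lie in a semialgebraic set of codimension at least $m-b+1+\kappa$. Every jet of this set satisfies $g=0$, $\nabla_zg=0$ and $\partial_{y_j}g=0$ for $j\in J$, and its matrix $H$ is positive semidefinite of corank $q$.*

*b) If $\kappa<2$, then $g\ge a|\xi|^2$ near $x$. If $\kappa<4$, then either $q=0$ or $g\ge a|\xi|^4$ near $x$.*

*c) One has $\nu\le1+\kappa$ and $\kappa\ge\binom{q+1}2$. If $\theta\in\{2,4\}$ and $\kappa\ge\theta$, then $\kappa-\binom{q+1}2\ge\theta-1$.*

PROOF OF LEMMA 2.3. a) The conditions of order at most one have codimension $1+(m-b)+|J|$. The corank condition has codimension $\binom{q+1}2$. For $v\in N$ we have $0\le g(tv,0)=t^3\partial_v^3g(x)/6+O(t^4)$ for both signs of $t$. So the cubic form of $g$ vanishes on $N$, which gives $\binom{q+2}3$ more conditions.

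It remains to find $e$ further equations, each determining a coefficient that was so far free.

If $q=0$ and $J=\{j\}$, the equation $f''(0)=0$ reads
$$\partial_{y_j}^2g=\langle H^{-1}\nabla_z\partial_{y_j}g,\nabla_z\partial_{y_j}g\rangle.$$

If $q=1$, let $v$ be a unit vector of $N$. When $J$ contains some $j$, evaluate $g$ at $z=tv$, $y_j=t^2$, with the other coordinates zero. The value is $t^3\partial_v\partial_{y_j}g(x)+O(t^4)$, so $\partial_v\partial_{y_j}g(x)=0$.

When $J=\emptyset$ and $f^{(4)}(0)=0$, nonnegativity forces $f^{(5)}(0)=0$. Since $\psi(u)=O(u^2)$, the difference $f^{(n)}(0)-\partial_v^ng(x)$ is a semialgebraic function of $v$ and the $(n-1)$-jet of $g$, for $n=4,5$. The two equations thus determine $\partial_v^4g(x)$ and $\partial_v^5g(x)$.

b) If $\kappa<2$, then $q=0$, and either $J=\emptyset$, or $|J|=1$ and $f''(0)>0$. If $\kappa<4$ and $q\ne0$, then $q=1$, $J=\emptyset$ and $f^{(4)}(0)>0$. In each case apply (4).

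c) The first inequality follows from $q\le\binom{q+2}3$, and the second is clear. For the third, $\binom{q+1}2\le1$ if $q\le1$, while $\binom{q+2}3\ge4$ if $q\ge2$. ∎

## 3. Upper bounds for generic systems.

### 3.1. *Interpolating certificates*

DEFINITION 3.1. A certificate $g$ is *interpolating* if $Z(g)$ is finite and, for some choice of coordinates at its zeros, the map

$$V\longrightarrow\prod_{x\in Z(g)}\mathcal T_x,\qquad h\longmapsto(T_xh)_{x\in Z(g)}$$

is onto.

Nothing is assumed about the growth of $g$ along its valleys. Also, $Z(g)$ may be larger than the support of $\sigma_c$.

THEOREM 3.2. *Let $g$ be an interpolating certificate at $c\in\partial\mathcal K$, and put $\rho:=d(\cdot,Z(g))$. Then $c$ is strongly determined, and:*

*1) $\pi_\epsilon(c)=O(\epsilon^{1/6})$.*

*2) If all zeros of $g$ have index less than $4$, then $\pi_\epsilon(c)=O(\epsilon^{1/5})$.*

*3) If some certificate $G$ at $c$ satisfies $G\ge a\rho^2$, then $\pi_\epsilon(c)=O(\epsilon^{1/3})$. This is the case when all zeros of $g$ have index less than $2$.*

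PROOF OF THEOREM 3.2. Let $Z(g)=\{x_1,\dots,x_l\}$. Choose $h_i\in V$ such that $T_{x_j}h_i$ equals $1$ for $j=i$ and $0$ otherwise. Any measure of $\mathcal S(c,0)$ is carried by $Z(g)$, and its mass at $x_i$ is the integral of $h_i$, which depends only on $c$. Hence $c$ is strongly determined. Write $\sigma_c=\sum p_i\delta_{x_i}$ with $p_i\ge0$.

Let $\mu\in\mathcal S(c,\epsilon)$. For each fixed $h\in V$ we have $\int h\,d\mu=\int h\,d\sigma_c+O(\epsilon)$. In particular

$$\int g\,d\mu\le C\epsilon,\qquad\int\sqrt g\,d\mu\le C\sqrt\epsilon.\tag{6}$$

Take small disjoint open neighborhoods $O_i$ of the $x_i$. Define $s$ on each $O_i$ as in Lemma 2.1, and put $s=0$ elsewhere. Choose $h_0\in V$ with $T_{x_i}h_0=s$ for all $i$.

If the $O_i$ are small enough, the term $Cs^{3/2}$ in (5) is at most $s/2$. Therefore

$$s\le2h_0+C\sqrt g$$

on $\bigcup O_i$. This inequality extends to $U$ with a larger $C$, since $g$ has a positive lower bound off $\bigcup O_i$. As $\int h_0\,d\sigma_c=0$, we deduce from (6) that

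$$\int(s+\sqrt g)\,d\mu\le C\sqrt\epsilon.\tag{7}$$

In the same way, (5) gives $|h_i-\mathbf 1_{O_i}|\le C(s+\sqrt g)$ on $U$. Hence

$$|\mu(O_i)-p_i|\le C\sqrt\epsilon,\qquad i=1,\dots,l.\tag{8}$$

For small $r$ and closed $A$ we have $\mu(A)\le\mu(\rho\ge r)+\sum_{i:\,x_i\in A^r}\mu(O_i)$. With (8) this yields

$$\pi(\mu,\sigma_c)\le r+\mu(\rho\ge r)+C\sqrt\epsilon.\tag{9}$$

1) Lemma 2.1 gives $\rho^2\le C(s+\sqrt g)$ on $U$. By (7), $\mu(\rho\ge r)\le C\sqrt\epsilon/r^2$. Take $r=\epsilon^{1/6}$ in (9).

2) By Lemmas 2.1 and 2.3 b), every point of $U$ satisfies $\rho\le C(s+\sqrt g)$ or $\rho^4\le Cg$. Thus $\mu(\rho\ge r)\le C(\sqrt\epsilon/r+\epsilon/r^4)$. Take $r=\epsilon^{1/5}$.

3) Here $\mu(\rho\ge r)\le C\epsilon/r^2$, and we take $r=\epsilon^{1/3}$. If all indices are less than $2$, Lemma 2.3 b) allows $G=g$. ∎

### 3.2. *Transversality*

We use two standard facts.

First, a semialgebraic set is a finite union of smooth submanifolds, called strata. Its dimension does not increase under projection, and is at most the dimension of a projection plus the largest dimension of a fiber (see [3]).

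Second, if $F:X\times\mathbb R^n\to W$ is a smooth submersion and $S$ is a submanifold of $W$, then $F(\cdot,P)$ is transversal to $S$ for almost every $P$ ([8], Chapter 2, §3).

Fix countably many charts $(z,y)$ such that each point of $U$ lies in the part $\{y=0\}$ of one of them. A *configuration* consists of an integer $1\le l\le k+1$ and, for each $i\le l$, one of these charts together with a type $(b_i,J_i,q_i,e_i)$ of index $\kappa_i$. There are countably many configurations. To each we attach the following objects.

- $X$ is the manifold of $l$-tuples $\mathbf x$ of distinct points, with $x_i$ in the part $\{y=0\}$ of the $i$-th chart. Its dimension is $M:=\sum(m-b_i)$.
- $\mathcal J$ is the vector space of $l$-tuples of 5-jets in $m$ variables. For smooth $h$, the element $j_{\mathbf x}h\in\mathcal J$ lists the jets of $h$ at the $x_i$, read in the charts.
- $\Sigma\subset\mathcal J$ is the product of the sets of Lemma 2.3 a). Its codimension is at least $M+n$, where

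$$n:=l+\sum_i\kappa_i.$$

For $\tau\in\Sigma$, regarded as the jet of $g$, we define two spaces of linear forms on $\mathcal J$. The space $E_1(\tau)$ is spanned by the forms (3) at the $l$ points. The space $E_2(\tau)$ is spanned by the components of

$$h(x_i),\qquad\nabla_zh(x_i),\qquad\partial_{y_j}h(x_i)\ \ (j\in J_i),\qquad D_z^2h(x_i)|_{N_i}.\tag{10}$$

Both spaces depend semialgebraically on $\tau$, annihilate $\tau$, and contain the form $h\mapsto h(x_1)$. Their dimensions do not depend on $\tau$. By Lemma 2.3 c) and $|J_i|\le b_i$,

$$\dim E_1\le n,\qquad\dim E_2\le l+lm+\sum_i\tbinom{q_i+1}2.\tag{11}$$

LEMMA 3.3. *For generic $\Phi$, the following holds for every configuration. Let*

$$Y:=\{(\mathbf x,\beta,\alpha)\in X\times\mathbb R\times S^{k-1}:\ \tau:=j_{\mathbf x}(\beta+\langle\alpha,\Phi\rangle)\in\Sigma\}.$$

*a) $Y$ is a finite union of submanifolds of dimension at most $k-n$. It is empty if $n>k$.*

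*b) Let $E$ be $E_1$ or $E_2$, and assume $\dim E\le n$. Then at every point of $Y$, no nonzero form of $E(\tau)$ vanishes on $j_{\mathbf x}V$.*

PROOF OF LEMMA 3.3. It suffices to treat one configuration. Put $R:=\dim\mathcal J$, and let $\mathbf 1\in\mathcal J$ be the jet of the constant $1$.

For $E$ as in b), let $B$ be the set of $(\varphi_1,\dots,\varphi_k)\in\mathcal J^k$ for which there exist $(\beta,\alpha)\in\mathbb R\times S^{k-1}$ and a form $\Lambda\ne0$ with

$$\tau:=\beta\mathbf 1+\sum_j\alpha_j\varphi_j\in\Sigma,\qquad\Lambda\in E(\tau),\qquad\Lambda(\mathbf 1)=\Lambda(\varphi_1)=\dots=\Lambda(\varphi_k)=0.$$

This set is semialgebraic. Assertion b) says that $j_{\mathbf x}\Phi\notin B$ for all $\mathbf x\in X$.

To bound $\dim B$ we may assume $\alpha_k\neq0$, by symmetry. Choose in turn:

- the pair $(\beta,\alpha)$, with $k$ parameters;
- the jet $\tau\in\Sigma$, with at most $R-M-n$ parameters;
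- the line spanned by $\Lambda$, with at most $n-2$ parameters, since $\Lambda(\mathbf 1)=0$ is a nontrivial condition on $E(\tau)$ (if $\dim E=1$, then $B$ is empty);
- the jets $\varphi_1,\dots,\varphi_{k-1}\in\ker\Lambda$, with $(k-1)(R-1)$ parameters.

These choices determine $\varphi_k$. Hence

$$\dim B\le k+(R-M-n)+(n-2)+(k-1)(R-1)=kR-M-1.\tag{12}$$

By Hermite interpolation, polynomials of degree at most $6l-1\le6k+5$ take arbitrary 5-jets at $l$ distinct points. So for each $\Phi_0$ the maps

$$(\mathbf x,\beta,\alpha,P)\mapsto j_{\mathbf x}(\beta+\langle\alpha,\Phi_0+P\rangle)\in\mathcal J,\qquad(\mathbf x,P)\mapsto j_{\mathbf x}(\Phi_0+P)\in\mathcal J^k$$

are submersions. For almost every fixed $P$, they are transversal to the strata of $\Sigma$ and of $B$ respectively. The first transversality gives a). The second gives b), because $B$ has codimension greater than $M=\dim X$ by (12).

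Finally, exhaust the sources and the strata by countably many compact sets. Transversality at those points of a compact set which are mapped into a compact part of a stratum is an open condition on $\Phi$. It is dense by what precedes. The conclusions therefore hold on a residual set. ∎

### 3.3. *Main upper bound*

For $\theta\in\{2,4\}$, let $\mathcal B_\theta$ be the set of $c\in\partial\mathcal K$ at which the estimate $\pi_\epsilon(c)=O(\epsilon^{1/(\theta+1)})$ fails.

THEOREM 3.4. *For generic $\Phi\in C^\infty(U,\mathbb R^k)$:*

*1) Every $c\in\partial\mathcal K$ is strongly determined, $\sigma_c$ has at most $k$ atoms, and*
$$\pi_\epsilon(c)=O(\epsilon^{1/6}).$$

*2) For $\theta\in\{2,4\}$, the set $\mathcal B_\theta$ is empty if $km<\theta(m+1)$. Otherwise its Hausdorff dimension is at most $k-1-\theta$.*

PROOF OF THEOREM 3.4. Let $\Phi$ be as in Lemma 3.3, and let $g$ be a certificate at $c$, scaled so that $\|\alpha\|=1$.

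1) Any $l\le k+1$ distinct zeros of $g$ give a point of $Y$ for some configuration. By Lemma 3.3 a),

$$l+\sum_i\kappa_i=n\le k.\tag{13}$$

So $g$ has at most $k$ zeros. From now on $x_1,\dots,x_l$ are all of them. By (11) and Lemma 3.3 b), the coefficients of the $T_{x_i}h$ are independent forms on $V$. Thus $g$ is interpolating, and Theorem 3.2 applies.

2) Let $c\in\mathcal B_\theta$. By Theorem 3.2, some zero of $g$ has index at least $\theta$, so $\dim Y\le k-l-\theta$. The point $c$ lies in the image of the smooth map $(\mathbf x,\beta,\alpha,p)\mapsto\sum p_i\Phi(x_i)$, defined on the product of $Y$ with the $(l-1)$-simplex. This image has Hausdorff dimension at most $k-1-\theta$, and there are countably many configurations. The dimension bound follows.

Assume in addition that $km<\theta(m+1)$. By (13), $lm\le(k-\theta)m<\theta$. Lemma 2.3 c) then gives

$$lm\le\theta-1\le\sum_i\Big(\kappa_i-\tbinom{q_i+1}2\Big).$$

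Hence $\dim E_2\le n$ by (11), and Lemma 3.3 b) allows us to prescribe the data (10). Choose $h\in V$ such that, at each $x_i$,

$$h=0,\qquad\nabla_zh=0,\qquad\partial_{y_j}h=1\ \ (j\in J_i),\qquad D_z^2h|_{N_i}\text{ is positive definite}.$$

Fix a small $t_0>0$. At each $x_i$, the function $g+t_0h$ vanishes together with its $z$-gradient, has a positive definite $z$-Hessian, and has all its $y$-derivatives positive. So $g+t_0h\ge a\rho^2$ on an open neighborhood $O$ of $Z(g)$.

For $0<t<t_0$ we get on $O$

$$g+th=\Big(1-\frac t{t_0}\Big)g+\frac t{t_0}(g+t_0h)\ge\frac{at}{t_0}\rho^2.$$

For small $t$, the function $g+th$ is also positive on the compact set $U\setminus O$. It is then a certificate at $c$ to which Theorem 3.2 3) applies. This contradicts $c\in\mathcal B_\theta$. ∎

REMARK. Genericity cannot be dropped. Take $\Phi(x)=(x,x^\theta)$ on $[-1,1]$, with $\theta$ even, and $c=0$. The measure $(1-r)\delta_0+\frac r2(\delta_r+\delta_{-r})$ shows that $\pi_\epsilon(0)\ge\epsilon^{1/(\theta+1)}$.

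## 4. Lower bounds on open sets of systems.

THEOREM 4.1. *Let $\theta\ge2$ be an even integer with $(\theta-2)(m+1)\le km$, and put $l:=k+2-\theta$. There is a nonempty open subset of $C^\infty(U,\mathbb R^k)$ such that, for each $\Phi$ in it, $\mathcal K$ has a proper exposed face which is a simplex with $l$ vertices. At every $c$ in the relative interior of this face:*

*1) $c$ is strongly determined, and $\sigma_c$ has $l$ atoms, all interior to $U$.*

*2) The certificate $g$ at $c$ is unique up to a positive factor, and $Z(g)$ is the support of $\sigma_c$. The least exponent for which $g\ge a\,d(\cdot,Z(g))^\theta$ holds is the given $\theta$.*

*3) As $\epsilon\to0$,*
$$\pi_\epsilon(c)\asymp\epsilon^{1/\min(\theta+1,\,6)}.$$

Taking $\theta=2,4,6$ and combining with Theorem 3.4, we obtain the two following statements.

COROLLARY 4.2. *Let $\chi=\chi(k,m)$ be given by (1). For generic $\Phi\in C^\infty(U,\mathbb R^k)$, one has $\pi_\epsilon(c)=O(\epsilon^{1/\chi})$ at every $c\in\partial\mathcal K$. For every $\Phi$ in a nonempty open set, one has $\pi_\epsilon(c)\asymp\epsilon^{1/\chi}$ at some $c\in\partial\mathcal K$. In particular, no faster rate holds on the whole of $\partial\mathcal K$ for a dense set of systems.*

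COROLLARY 4.3. *If $\theta\in\{2,4\}$ and $km\ge\theta(m+1)$, then $\mathcal B_\theta$ contains the relative interior of a simplex of dimension $k-1-\theta$, for every $\Phi$ in a nonempty open set. So both the thresholds and the dimension bounds of Theorem 3.4 are sharp.*

PROOF OF THEOREM 4.1. The hypothesis is equivalent to $l(m+1)\ge k$. In particular $l\ge1$.

*Step 1: a model system.* Choose distinct interior points $x_1^0,\dots,x_l^0$, with coordinates $(u,w)\in\mathbb R\times\mathbb R^{m-1}$ centered at $x_1^0$. Let $g_0\ge0$ be smooth and vanish only at these points. We require that $g_0=u^\theta+|w|^2$ near $x_1^0$, and that its Hessian be positive definite at the other zeros.

Put $h_1=1$ and choose smooth $h_2,\dots,h_k$ such that:

(A) the following $k$ vectors form a basis of $\mathbb R^{l+\theta-2}=\mathbb R^k$:
$$\big(h_j(x_1^0),\dots,h_j(x_l^0),\ \partial_uh_j(x_1^0),\dots,\partial_u^{\theta-2}h_j(x_1^0)\big),\qquad j=1,\dots,k;$$

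(B) the $k$ vectors $\big(h_j(x_i^0),\nabla h_j(x_i^0)\big)_{i\le l}$ are independent in $\mathbb R^{l(m+1)}$.

Each condition holds outside a proper algebraic subset of the space of jets of $h_2,\dots,h_k$. For (B) this uses $l(m+1)\ge k$. So the two conditions can be met together. Set $\Phi_0:=(h_2,\dots,h_k,g_0)$.

*Step 2: the flat zero persists.* Let $\Phi=(\phi_2,\dots,\phi_{k+1})$ be close to $\Phi_0$. Put $\phi_1=1$ and

$$G_\lambda:=\phi_{k+1}+\sum_{j=1}^k\lambda_j\phi_j,\qquad\lambda\in\mathbb R^k\text{ small}.$$

For $i\ge2$, the function $G_\lambda$ is strongly convex on a fixed coordinate ball around $x_i^0$. Let $v_i(\lambda)$ be its minimum there. On a fixed box around $x_1^0$ it is strongly convex in $w$. Let $f(u,\lambda)$ be its minimum over $w$, attained at $w=\psi(u,\lambda)$. These functions are smooth, and they depend continuously on $\Phi$ together with their derivatives.

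Consider the $l-1+\theta=k+1$ equations

$$v_i(\lambda)=0\quad(2\le i\le l),\qquad\partial_u^nf(u,\lambda)=0\quad(0\le n\le\theta-1)\tag{14}$$

in the unknowns $(u,\lambda)\in\mathbb R^{k+1}$. For $\Phi=\Phi_0$ we have

$$f(u,0)=u^\theta,\qquad\partial_{\lambda_j}f(u,0)=h_j(u,0),\qquad\partial_{\lambda_j}v_i(0)=h_j(x_i^0),$$

and $(0,0)$ solves (14). In the Jacobian at this solution, the $u$-column has a single nonzero entry, namely $\theta!$ in the last equation. The complementary block is invertible by (A). Hence for $\Phi$ near $\Phi_0$, the system (14) has a solution $(u^*,\lambda^*)$, which tends to $0$ as $\Phi\to\Phi_0$.

Put $g:=G_{\lambda^*}$. Since $\partial_u^\theta f$ stays close to $\theta!$, Taylor's formula and (14) give

$$g(u,w)\asymp(u-u^*)^\theta+|w-\psi(u,\lambda^*)|^2\tag{15}$$

on the box. Let $x_1$ be the zero of $g$ there. On the $i$-th ball, $g\asymp d(\cdot,x_i)^2$ for a point $x_i$ close to $x_i^0$. Elsewhere $g>0$, because $g$ is uniformly close to $g_0$.

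So $g$ exposes the face $\operatorname{conv}\{\Phi(x_1),\dots,\Phi(x_l)\}$ of $\mathcal K$, and its growth exponent is exactly $\theta$. We shrink the neighborhood of $\Phi_0$ so that (B) holds for $\phi_1,\dots,\phi_k$ at $x_1,\dots,x_l$.

*Step 3: uniqueness and the upper bound.* The Hessians of $g$ at its zeros are nondegenerate, except at $x_1$ when $\theta\ge4$, where the corank is one. The coranks thus do not vary with $\Phi$, and the forms (3) converge to those of $g_0$ as $\Phi\to\Phi_0$.

For $g_0$, these forms are the $l$ evaluations, together with $\partial_u$ and $\partial_u^2$ at $x_1^0$ if $\theta\ge4$. By (A) they are independent on the span of the $h_j$. Therefore $g$ is interpolating for $\Phi$ near $\Phi_0$. In particular the face is a simplex with $l$ vertices.

Let $c=\sum p_i\Phi(x_i)$, with all $p_i>0$ and $\sum p_i=1$. Theorem 3.2 gives 1). It also gives the upper bound in 3), since by (15) the largest index of a zero is $0$ when $\theta=2$, and $2$ when $\theta=4$.

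Any certificate at $c$ vanishes with its gradient at every $x_i$. Write it as a multiple of $g$ plus a combination of $\phi_1,\dots,\phi_k$. By (B) that combination is zero. This proves 2).

*Step 4: the lower bound.* We split off part of the atom $x_1$ along the curve

$$\Gamma(r):=\big(u^*+r,\ \psi(u^*+r,\lambda^*)\big),$$

and then move the atoms so as to restore all moments but one.

Let $\phi:=(\phi_1,\dots,\phi_k)$ and $F(p',\mathbf x'):=\sum_ip_i'\phi(x_i')$, for $p'\in\mathbb R^l$ and $\mathbf x'$ near $\mathbf x$. By (B) and the positivity of the $p_i$, the map $F$ is a submersion at $(p,\mathbf x)$.

For small $t,r>0$ put

$$p^t:=(p_1-t,p_2,\dots,p_l),\qquad\zeta:=t\,\phi(x_1)-\frac t2\big(\phi(\Gamma(r))+\phi(\Gamma(-r))\big).$$

The vector $\zeta$ is a multiple of a second difference of the smooth function $\phi\circ\Gamma$, so $\|\zeta\|\le Ctr^2$. By the local normal form of a submersion, there is $(p',\mathbf x')$ with

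$$F(p',\mathbf x')=F(p^t,\mathbf x)+\zeta,\qquad|p'-p^t|+\sum_id(x_i',x_i)\le Ctr^2,$$

where $C$ does not depend on $t$ or $r$. Define the positive measure

$$\mu_{t,r}:=\sum_ip_i'\delta_{x_i'}+\frac t2\big(\delta_{\Gamma(r)}+\delta_{\Gamma(-r)}\big).$$

By construction $\int\phi\,d\mu_{t,r}=\int\phi\,d\sigma_c$. Since $\phi_1=1$, the measure $\mu_{t,r}$ is a probability.

As $\phi_{k+1}-g$ is a combination of $\phi_1,\dots,\phi_k$, the error in the one remaining moment is $\int g\,d\mu_{t,r}$. We have $g(x_i')\le C\,d(x_i',x_i)^2$, and $g(\Gamma(\pm r))\le Cr^\theta$ by (15). Therefore

$$\Big\|\int\Phi\,d\mu_{t,r}-c\Big\|\le C\big(t^2r^4+tr^\theta\big).\tag{16}$$

Take $t=r$. Then $\mu_{r,r}\in\mathcal S\big(c,Cr^{\min(6,\theta+1)}\big)$. The closed set $\{\Gamma(r),\Gamma(-r)\}$ has $\mu_{r,r}$-mass at least $r$, and it lies at distance at least $ar$ from the support of $\sigma_c$. Hence $\pi(\mu_{r,r},\sigma_c)\ge\min(a,1)\,r$. Choosing $r$ with $Cr^{\min(6,\theta+1)}=\epsilon$ completes the proof. ∎

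EXAMPLES AND REMARKS. 1) The system (2) satisfies (A) and (B), with $m=4$, $k=5$, $\theta=6$ and $l=1$. So every sufficiently small smooth perturbation of it has a Dirac mass whose Prokhorov radius is of exact order $\epsilon^{1/6}$.

2) On an interval or a circle, the optimal exponent $1/\chi$ is $1/3$ for $k\le3$, $1/5$ for $4\le k\le7$, and $1/6$ for $k\ge8$. On a surface, it is $1/3$ for $k\le2$, $1/5$ for $3\le k\le5$, and $1/6$ for $k\ge6$.

3) The proofs also apply to the Kantorovich distance $W_1$. For generic $\Phi$, inequalities (7) and (8) bound the $W_1$-radius by $O(\epsilon^{1/4})$ at every $c\in\partial\mathcal K$. Keeping $t$ fixed in (16) shows that this order is attained in Theorem 4.1 as soon as $\theta\ge4$. Thus the cases $\theta=4$ and $\theta=6$ have the same Kantorovich rate but different Prokhorov rates.

4) As in [4], the estimates are asymptotic at a fixed $c$, and we do not claim that the constants are uniform on $\partial\mathcal K$. Corollary 4.2 identifies the worst exponent. It does not list all the exponents that a generic system may have.
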